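# Bregman SARAH-M: Momentum gives near-optimal variance reduction under relative smoothness

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning; Variance reduction; Momentum; Relative smoothness; Stochastic optimization

## Abstract

Variance reduction lowers the cost of minimizing a sum of $n$ smooth convex functions with condition number $\kappa$ from $n\kappa$ to $n+\kappa$ component gradients per digit of accuracy. Many learning problems, however, are well conditioned only relative to a non-quadratic kernel. For these, the known guarantees lose a factor that can be as large as the condition number $\chi$ of the kernel. This work shows that momentum reduces the loss to a logarithmic one for every kernel. We develop BSARAH-M, which combines a dyadic SARAH recursion with momentum on several time scales. It uses only ordinary mirror steps and has complexity $O((n+\kappa\log^4(2\kappa\chi))\log(1/\varepsilon))$. A second method adapts the kernel to the snapshot and attains $O((n+\kappa\log(2\chi))\log(1/\varepsilon))$. The dependence on $n$ and $\kappa$ is optimal up to logarithms. As an application, we minimize the expected logarithmic loss over the $d$-dimensional simplex in $\widetilde O(d^2/\varepsilon)$ arithmetic operations for any data distribution, improving the known $\widetilde O(d^2/\varepsilon^2)$ bound.

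## 1. Introduction

Many estimation tasks in machine learning, imaging and statistics reduce to the finite-sum problem

$$\min_{w\in W}F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

where $W\subseteq\mathbb R^d$ is closed and convex and each loss $f_i$ is convex. Yang (2024) asked how momentum improves variance reduced algorithms for (1). That work proposed SARAH-M, which adds momentum to the recursive estimator of Nguyen et al. (2017),

$$G_k=\nabla F_B(w_k)-\nabla F_B(w_{k-1})+G_{k-1},\tag{2}$$

where $B$ is a random mini-batch.

In Euclidean geometry, variance reduction works without momentum, and the optimal gain from momentum is already attained by Katyusha (Allen-Zhu, 2017). We study the question in a setting where variance reduction itself is unsettled. Curvature is measured against a known convex *kernel* $h$:

$$\nabla^2f_i\preceq L\nabla^2h,\qquad\nabla^2F\succeq\mu\nabla^2h,\qquad\kappa=L/\mu.$$

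This covers Poisson inverse problems, portfolio selection, and preconditioning by the loss of a subsample. The condition number $\chi$ of $h$ is typically very large in these problems. Three approaches are available.

**Full gradients:** Mirror descent needs $O(\kappa\log(1/\varepsilon))$ steps for every kernel (Bauschke et al., 2017; Lu et al., 2018). Each step reads all $n$ components.

**Euclidean variance reduction:** SVRG (Johnson & Zhang, 2013), SARAH and Katyusha ignore $h$. They then face the condition number $\chi\kappa$.

**Bregman variance reduction:** Dragomir et al. (2021) combine SAGA and SVRG with mirror steps. They obtain $O((n+G\kappa)\log(1/\varepsilon))$ under an additional regularity assumption. The gain $G$ measures how far the kernel is from quadratic, and the general bound for it is $\chi$.

A small example shows the difficulty. Take $h(w)=-\ln w$, $f_1(w)=w$ and $f_2(w)=w-2\ln w$, so that $\kappa=2$. Start at $w_0\le1/2$ and take mirror steps $1/w_{k+1}=1/w_k+\eta G_k$ with the estimator (2). If the first $\lceil2/\eta\rceil$ batches contain only $f_1$, then $G_k$ stays at $1-1/w_0$ and the iterate escapes to infinity. This has positive probability for every step size $\eta>0$.

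The contributions of this work are as follows.

(1) We develop BSARAH-M, which uses ordinary mirror steps. It solves (1) with $O(\log(1/\varepsilon))$ full gradients and $O(\kappa\log^4(2\kappa\chi)\log(1/\varepsilon))$ sampled gradients. No gain function, self-concordance or Hessian continuity is assumed, and the dimension does not appear. To our knowledge, this is the first $\widetilde O(n+\kappa)$ guarantee for general kernels.

(2) We develop Ray-M, which modifies the kernel in each outer loop and needs only $O(\kappa\log(2\chi))$ sampled gradients per loop.

(3) For the logarithmic loss, Ray-M has closed-form steps. It minimizes the expected loss to accuracy $\varepsilon$ with $\widetilde O(d/\varepsilon)$ samples and $\widetilde O(d^2/\varepsilon)$ operations.

(4) We show that every randomized method needs $\Omega(n+\kappa/\log(2\kappa))$ queries, even when $\chi\le\kappa^4$.

Section 2 discusses earlier work, and Section 3 states the assumptions. Sections 4 and 5 present and analyze the two algorithms. Section 6 gives the application and the lower bound, and Section 7 concludes.

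**Notations:** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. A mini-batch $B$ of size $b$ consists of $b$ independent uniform indices from $[n]$, and $F_B=\frac1b\sum_{i\in B}f_i$. The Bregman divergence is $D_f(w,v)=f(w)-f(v)-\langle\nabla f(v),w-v\rangle$. The symbol $\widetilde O$ hides logarithmic factors.

## 2. Related work

Relative smoothness was developed by Birnbaum et al. (2011), Bauschke et al. (2017) and Lu et al. (2018). Hanzely and Richtárik (2021) studied stochastic mirror descent in this setting. The closest work to ours is Dragomir et al. (2021), described above. Latafat et al. (2022) analyzed a Bregman version of Finito/MISO. Zhang (2024) obtained variance reduction for non-convex problems under a conditioning assumption on the kernel. The preconditioned methods of Wang and Zhang (2017) and Frangella et al. (2023) rely on quadratic models, and their guarantees depend on how much the Hessian varies.

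The momentum used here pulls the iterate toward earlier points, and so it is *negative* in the sense of Allen-Zhu (2017). The coupling in Ray-M is that of ASVRG (Shang et al., 2018) and MiG (Zhou et al., 2018), combined with dual averaging (Nesterov, 2009). Recursive estimators with several nested reference points appear in Zhou et al. (2020), and a binary-tree version appears in Asi et al. (2021). Controlling linear processes through a convex potential is a standard idea (Kakade et al., 2008). Our new ingredient is the potential itself: a sum of rescaled copies of $h$ along the rays from a reference point.

Dragomir et al. (2022) proved that Bregman first-order methods cannot be accelerated in general. A lower bound for the entropy kernel is due to Aguirre and Ostrovskii (2026), a preprint that we cite from memory. We claim no novelty for the impossibility of acceleration, and we prove it only in the randomized, strongly convex form needed here.

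## 3. Preliminaries

The functions $h,f_1,\dots,f_n$ are continuously differentiable near $W$ and satisfy the following conditions on $W$.

**Assumption 1.** For every $i$, both $f_i$ and $Lh-f_i$ are convex.

**Assumption 2.** $F-\mu h$ is convex, where $0<\mu\le L$. We set $\kappa=L/\mu$.

**Assumption 3.** $h$ is $\sigma$-strongly convex and $\nabla h$ is $M$-Lipschitz. We set $\chi=M/\sigma$.

The number $\chi$ enters our bounds only through its logarithm. Barrier kernels can therefore be treated by removing a thin boundary layer from $W$, as in Section 6.1.

Let $w_*$ be the minimizer of (1). We measure progress by

$$\Delta(w)=\langle\nabla F(w),w-w_*\rangle=F(w)-F(w_*)+D_F(w_*,w).\tag{3}$$

This quantity dominates both $F(w)-F(w_*)$ and $D_F(w_*,w)\ge\mu D_h(w_*,w)$.

**Definition 1.** Given the initial point $\widetilde w_0$, a random point $w$ is $\varepsilon$-accurate if $\mathbb E\Delta(w)\le\varepsilon\Delta(\widetilde w_0)$.

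We repeatedly use the three-point identity

$$D_f(w,u)=D_f(w,v)+D_f(v,u)+\langle\nabla f(v)-\nabla f(u),w-v\rangle.\tag{4}$$

Once a reference point $a\in W$ is fixed, we write $y_{[t]}=a+t(y-a)$.

**Lemma 1.** *Let $f$ be convex and differentiable, $a,y,z\in W$, $t\in(0,1]$ and $s\in[0,1]$. Then*

$$\Big\langle\nabla f(y_{[s]})-\nabla f(y_{[t]}),\,(z-a)-\frac st(y-a)\Big\rangle\le\frac1tD_f(z_{[t]},y_{[t]}).$$

**Proof.** Apply (4) with $(w,v,u)=(z_{[t]},y_{[s]},y_{[t]})$. Drop the two nonnegative divergences on the right and divide by $t$. □

## 4. Bregman SARAH with momentum

Section 4.1 describes the algorithm, and Section 4.2 analyzes it.

### 4.1. BSARAH-M

An outer loop has $m=2^J$ steps and keeps reference points $a_0,\dots,a_J$. The point $a_l$ is renewed every $2^l$ steps. Thus $a_0$ is the previous iterate and $a_J$ is the snapshot. The recursion (2) runs along $a_J,a_{J-1},\dots,a_0$, with larger batches for the points that are kept longer.

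Let $\Gamma=5+\log_2(\kappa\chi^2)$. Let $J$ be the least positive integer with $2^J\ge192\kappa\Gamma J(J+1)$, and set

$$m=2^J,\qquad\beta=\frac1J,\qquad\lambda_l=\frac{48L\Gamma J}{2^l}\quad(0\le l\le J).\tag{5}$$

**Algorithm 1: BSARAH-M**

Input: $\widetilde w_0\in W$ and the parameters (5). For $s=1,2,\dots$:

1. Set $w_0=a_J=\widetilde w_{s-1}$ and $G_J=\nabla F(w_0)$.
2. For $k=1,\dots,m$:
   - For each $l=J-1,\dots,0$, in this order, such that $2^l$ divides $k-1$:
     - If $k=1$, set $a_l=w_0$. Otherwise set $a_l=w_j$ with $j$ uniform in $\{k-2^l,\dots,k-1\}$.
     - Draw a new mini-batch $B$ of size $2^l$ and set $G_l=\nabla F_B(a_l)-\nabla F_B(a_{l+1})+G_{l+1}$.
   - Set $V=G_0+\beta\sum_{l=1}^J(G_0-G_l)$ and
   $$w_k=\arg\min_{w\in W}\Big\{\langle V,w\rangle+\sum_{l=0}^J\lambda_lD_h(w,a_l)\Big\}.$$
3. Set $\widetilde w_s=w_k$ with $k$ uniform in $[m]$.

**Remark.** The update minimizes a multiple of $h$ plus a linear function, so it is one ordinary mirror step. For $h=\frac12\|\cdot\|^2$ and $W=\mathbb R^d$, it reads

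$$w_k=w_{k-1}-\eta V-\sum_{l\ge1}\eta\lambda_l(w_{k-1}-a_l),\qquad\eta=\Big(\sum_{l=0}^J\lambda_l\Big)^{-1}.$$

There is one momentum term for each time scale. If the indices $j$ are drawn in advance, only $O(J)$ vectors need to be stored.

### 4.2. Convergence analysis for BSARAH-M

The Euclidean analysis of SARAH bounds the norm of the estimation error, which would cost a power of $\chi$ here. We instead bound its correlation with an arbitrary point that may depend on the batch.

**Lemma 2.** *Suppose Assumptions 1–3 hold. Fix $u,v\in W$, draw a mini-batch $B$ of size $b$, and let*

$$\xi=\nabla F_B(v)-\nabla F_B(u)-\nabla F(v)+\nabla F(u).$$

*Let $Y$ be any random point taking finitely many values in $W$. For every $\delta\in(0,1]$,*

$$|\mathbb E\langle\xi,Y\rangle|\le\sum_{a\in\{u,v\}}\mathbb E\Big[\frac{L\Gamma}{b\delta}D_h(Y,a)+2\delta D_F(Y,a)\Big].$$

**Proof.** See Appendix A.1. □

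The momentum terms with weights $\lambda_l$ absorb the first term of this bound. The gradient extrapolation with weight $\beta$ absorbs the second.

**Theorem 1.** *Under Assumptions 1–3, BSARAH-M satisfies*

$$\mathbb E\Delta(\widetilde w_s)\le2^{-s}\Delta(\widetilde w_0).$$

**Proof.** See Appendix A.2. □

One outer loop evaluates $n+2mJ$ component gradients. The minimality of $J$ gives $m\le384\kappa\Gamma J^2$, so $J=O(\log(\kappa\Gamma))=O(\Gamma)$.

**Corollary 1.** *BSARAH-M finds an $\varepsilon$-accurate point with*

$$O\big((n+\kappa\log^4(2\kappa\chi))\log(1/\varepsilon)\big)$$

*component gradients, including $\lceil\log_2(1/\varepsilon)\rceil$ full gradients.*

## 5. Momentum with an adaptive kernel

If the kernel may change from one outer loop to the next, a single momentum term suffices. Section 5.1 gives the algorithm and Section 5.2 its analysis.

### 5.1. Ray-M

Define the *ray kernel* at $a\in W$ by

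$$R_a(y)=\sum_{j\ge1}2^jD_h\big(a+2^{-j}(y-a),\,a\big).\tag{6}$$

The algorithm can use any continuous functions $\psi_a$ on $W$ such that

$$\psi_a-R_a\text{ is convex},\qquad0\le\psi_a\le\Lambda D_h(\cdot,a).\tag{7}$$

By Lemma 3 below, $\psi_a=R_a$ always qualifies. Other choices can make the steps explicit.

**Algorithm 2: Ray-M**

Input: $\widetilde w_0\in W$, kernels satisfying (7), and $m=\lceil4\Lambda\kappa\rceil$. For $s=1,2,\dots$:

1. Set $a=\widetilde w_{s-1}$, $g=\nabla F(a)$ and $\theta=0$.
2. For $k=1,\dots,m$:
   - Set $\theta\leftarrow\theta+g/2$.
   - Set $y_k=\arg\min_{y\in W}\{\langle\theta,y\rangle+L\psi_a(y)\}$ and $w_k=(a+y_k)/2$.
   - Draw $i_k$ uniformly from $[n]$ and set $\theta\leftarrow\theta+\nabla f_{i_k}(w_k)-\nabla f_{i_k}(a)$.
3. Set $\widetilde w_s=w_k$ with $k$ uniform in $[m]$.

### 5.2. Convergence analysis for Ray-M

**Lemma 3.** *Under Assumptions 1 and 3, $R_a\le(2+\log_2\chi)D_h(\cdot,a)$. Moreover, for all $y,z\in W$ and $i\in[n]$, the midpoint $w=(a+y)/2$ satisfies*

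$$\langle\nabla f_i(w)-\nabla f_i(a),\,w-z\rangle\le LD_{R_a}(z,y).\tag{8}$$

**Proof.** See Appendix B.1. □

Inequality (8) holds for each component separately, so the analysis needs no variance bound.

**Theorem 2.** *Under Assumptions 1–3 and (7), Ray-M satisfies*

$$\mathbb E\Delta(\widetilde w_s)\le(3/4)^s\Delta(\widetilde w_0).$$

*With $\psi_a=R_a$, it finds an $\varepsilon$-accurate point with $O\big((n+\kappa\log(2\chi))\log(1/\varepsilon)\big)$ component gradients.*

**Proof.** See Appendix B.2. □

Regularization removes the need for Assumption 2.

**Corollary 2.** *Suppose only Assumptions 1 and 3 hold, and $F$ has a minimizer $w_*$ with $D_h(w_*,\widetilde w_0)\le D$. Put $\Delta_0=\|\nabla F(\widetilde w_0)\|\sqrt{2D/\sigma}$. Then $\mathbb EF(w)-F(w_*)\le\varepsilon$ can be reached with*

$$O\Big(\big(n+(1+LD/\varepsilon)\log(2\chi)\big)\log(2+\Delta_0/\varepsilon)\Big)$$

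*component gradients.*

**Proof.** Add $\mu D_h(\cdot,\widetilde w_0)$ to each $f_i$, with $\mu=\varepsilon/(2D)$. The new minimizer $w_\mu$ satisfies $D_h(w_\mu,\widetilde w_0)\le D$, so the initial value of (3) is at most $\Delta_0$. The suboptimality for $F$ exceeds that for the regularized problem by at most $\mu D=\varepsilon/2$. Apply Theorem 2. □

Table 1 collects the bounds.

**Table 1.** Component gradients per constant-factor reduction of the error under Assumptions 1–3.

| Algorithm | Complexity |
|---|---|
| Mirror descent (Lu et al., 2018) | $O(n\kappa)$ |
| SVRG, SARAH (for $W=\mathbb R^d$) | $O(n+\chi\kappa)$ |
| Katyusha (Allen-Zhu, 2017) | $O(n+\sqrt{n\chi\kappa})$ |
| Bregman SAGA/SVRG (Dragomir et al., 2021) | $O(n+G\kappa)$, $G\le\chi$ |
| BSARAH-M (Algorithm 1) | $O(n+\kappa\log^4(2\kappa\chi))$ |
| Ray-M (Algorithm 2) | $O(n+\kappa\log(2\chi))$ |
| Lower bound (Theorem 4) | $\Omega(n+\kappa/\log(2\kappa))$ |

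## 6. Application and optimality

### 6.1. The logarithmic loss

Let $\Sigma$ be the probability simplex in $\mathbb R^d$, and let $x$ be a random nonzero vector with nonnegative entries. Consider

$$\min_{w\in\Sigma}\ \mathcal L(w)=\mathbb E[-\ln\langle x,w\rangle].\tag{9}$$

Rescaling $x$ does not change differences of losses, so we take $x\in\Sigma$. Problem (9) includes growth-optimal portfolios, maximum-likelihood mixture weights and Poisson inverse problems.

For $n$ data points, the multiplicative method of Cover (1984) takes $\widetilde O(nd/\varepsilon)$ operations (Zhao, 2023). The stochastic method of Tsai et al. (2024) takes $\widetilde O(d^2/\varepsilon^2)$.

For $h(w)=-\sum_j\ln w_j$, the ray kernel is dominated in the sense of (7) by

$$\psi_a(y)=2\sum_{j=1}^d\Big(\frac{y_j}{a_j}\ln\frac{y_j}{a_j}-\frac{y_j}{a_j}+1\Big).\tag{10}$$

On a box $W$, the minimizer in Ray-M therefore has coordinates $a_j\exp(-a_j\theta_j/(2L))$, clipped to the box. We count an exponential as one operation.

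**Theorem 3.** *Let $\varepsilon\in(0,1]$. Ray-M yields $\bar w\in\Sigma$ with $\mathbb E\mathcal L(\bar w)-\min_\Sigma\mathcal L\le\varepsilon$ at the following costs.*

*(a) If $x$ is uniform on $n$ given vectors, it uses*

$$O\Big(\Big(nd+\frac{d^2}\varepsilon\log^2\frac{2d}\varepsilon\Big)\log\frac{2d}\varepsilon\Big)$$

*operations.*

*(b) For an arbitrary distribution of $x$, it uses $O\big(\frac d\varepsilon\log\frac5\varepsilon\big)$ independent samples and $O\big(\frac{d^2}\varepsilon\log^3\frac{2d}\varepsilon\big)$ operations.*

**Proof.** See Appendix C.1. □

No lower bound on the entries of $x$ is required. The running time in (b) is nearly linear in the size of the sample that is read.

### 6.2. A lower bound

A query $(i,w)\in[n]\times W$ returns $f_i(w)$ and $\nabla f_i(w)$. The method knows $h$, $W$, $L$ and $\mu$, and may perform any computation with them.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $\kappa\ge1$, and consider any randomized method that makes at most $c(n+\kappa/\log(2\kappa))$ queries. On some instance satisfying Assumptions 1–3 with $L/\mu\le\kappa$ and $\chi\le\kappa^4$, its output $\widehat w$ obeys*

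$$\mathbb EF(\widehat w)-F(w_*)\ge\Delta(\widetilde w_0)/8>0.$$

**Proof.** See Appendix C.2. □

## 7. Conclusion

Suitable momentum gives variance reduction the complexity $\widetilde O(n+\kappa)$ under relative smoothness, with only logarithmic dependence on the conditioning of the kernel. BSARAH-M achieves this with ordinary mirror steps. Ray-M achieves it with a single logarithm and yields a faster algorithm for the logarithmic loss.

The lower bound concerns constant accuracy, and we do not know whether the factor $\log\chi$ is necessary. The results are theoretical, the constants are not optimized, and non-convex objectives are not covered.

## Appendix A. Proofs for BSARAH-M

We first record a fact used in both analyses. Let $t_j\in(0,1]$ be summable, and put $H_a(y)=\sum_jt_j^{-1}D_h(y_{[t_j]},a)$. Convexity of $D_h(\cdot,a)$ and Assumption 3 give

$$0\le t^{-1}D_h(y_{[t]},a)\le\min\{1,\chi t\}\,D_h(y,a).\tag{A.1}$$

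The gradient of the $j$th term has norm at most $Mt_j\|y-a\|$. Hence the series and its termwise gradient converge locally uniformly on $W$. It follows that $H_a$ is convex and differentiable relative to $W$, with

$$D_{H_a}(z,y)=\sum_jt_j^{-1}D_h(z_{[t_j]},y_{[t_j]}).\tag{A.2}$$

### A.1. Proof of Lemma 2

**Step 1: the potential.** Put $\omega=1/(2\kappa\chi)$ and

$$t_j=\frac{1+\omega}{1+\omega(1+\delta)^j},\qquad j\ge0.$$

Then $t_0=1$ and $t_j\downarrow0$. For $j\ge1$,

$$e_j:=\frac{t_{j-1}-t_j}{t_j}=\delta\Big(1-\frac{t_{j-1}}{1+\omega}\Big)\le\delta(1-t_{j-1}+\omega).\tag{A.3}$$

Let $H_a$ be the series for this sequence. Since $1+\delta\ge2^\delta$, we have $\chi t_j\le3\kappa\chi^22^{-\delta j}$. Comparison with an integral gives

$$\sum_{j\ge0}\min\{1,\chi t_j\}\le1+\frac{\log_2(3\kappa\chi^2)+1/\ln2}\delta\le\frac\Gamma\delta.$$

By (A.1),

$$0\le H_a(y)\le\frac\Gamma\delta D_h(y,a).\tag{A.4}$$

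**Step 2: a bound for one component.** Fix $i$ and $a,y,z\in W$. Let $\varphi(t)=D_{f_i}(y_{[t]},a)$, which is convex with $\varphi(0)=\varphi'(0)=0$. Put

$$q_j=\nabla f_i(y_{[t_{j-1}]})-\nabla f_i(y_{[t_j]}),\qquad\nu_j=\langle q_j,y-a\rangle=\varphi'(t_{j-1})-\varphi'(t_j)\ge0.$$

Apply Lemma 1 with $(s,t)=(t_{j-1},t_j)$ and with $(s,t)=(t_j,t_{j-1})$. Using $(t_{j-1}-t_j)/t_{j-1}\le e_j$ in the second case, we get

$$\begin{aligned}\langle q_j,z-y\rangle&\le t_j^{-1}D_{f_i}(z_{[t_j]},y_{[t_j]})+e_j\nu_j,\\-\langle q_j,z-y\rangle&\le t_{j-1}^{-1}D_{f_i}(z_{[t_{j-1}]},y_{[t_{j-1}]})+e_j\nu_j.\end{aligned}$$

We have $\sum_jq_j=\nabla f_i(y)-\nabla f_i(a)$. By (A.3),

$$\sum_je_j\nu_j\le\delta\int_0^1(1-t+\omega)\,d\varphi'(t)=\delta\big(\varphi(1)+\omega\varphi'(1)\big).$$

Sum over $j$ and use $D_{f_i}\le LD_h$ and (A.2). This gives

$$|\langle\nabla f_i(y)-\nabla f_i(a),z-y\rangle|\le LD_{H_a}(z,y)+\delta E_i(y,a),\tag{A.5}$$

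where $E_i(y,a)=D_{f_i}(y,a)+\omega\langle\nabla f_i(y)-\nabla f_i(a),y-a\rangle$. The assumptions imply

$$\langle\nabla F(y)-\nabla F(a),y-a\rangle\le LM\|y-a\|^2\le2\kappa\chi D_F(y,a),$$

and therefore

$$\frac1n\sum_iE_i(y,a)\le2D_F(y,a).\tag{A.6}$$

**Step 3: a martingale.** If $u=v$, then $\xi=0$, so assume $u\ne v$. Write $B=(i_1,\dots,i_b)$ and $d_i=\nabla f_i(v)-\nabla f_i(u)$. Let $\bar d$ be the average of the $d_i$ over $[n]$.

The points $Y_p=\mathbb E[Y\mid i_1,\dots,i_p]$, $0\le p\le b$, form a martingale in $W$. Since $i_p$ is independent of $Y_{p-1}$,

$$\mathbb E\langle d_{i_p},Y\rangle=\mathbb E\langle d_{i_p},Y_p\rangle,\qquad\mathbb E\langle\bar d,Y\rangle=\mathbb E\langle d_{i_p},Y_{p-1}\rangle.$$

Hence

$$\mathbb E\langle\xi,Y\rangle=\frac1b\sum_{p=1}^b\mathbb E\langle d_{i_p},Y_p-Y_{p-1}\rangle.$$

For any $y$, we can write $d_i=[\nabla f_i(y)-\nabla f_i(u)]-[\nabla f_i(y)-\nabla f_i(v)]$. Apply (A.5) to both brackets with $y=Y_{p-1}$ and $z=Y_p$, and then use (A.6):

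$$|\mathbb E\langle\xi,Y\rangle|\le\sum_{a\in\{u,v\}}\frac1b\sum_{p=1}^b\mathbb E\big[LD_{H_a}(Y_p,Y_{p-1})+2\delta D_F(Y_{p-1},a)\big].$$

By the martingale property, $\mathbb ED_{H_a}(Y_p,Y_{p-1})=\mathbb EH_a(Y_p)-\mathbb EH_a(Y_{p-1})$. By Jensen's inequality, these terms sum to at most $\mathbb EH_a(Y)$, and also $\mathbb ED_F(Y_{p-1},a)\le\mathbb ED_F(Y,a)$. Now (A.4) completes the proof. □

### A.2. Proof of Theorem 1

Consider one outer loop and condition on $w_0$. All random variables then take finitely many values.

Let $a_l^k$ be the reference point of level $l$ used at step $k$. Let $\xi_l^k$ be the error of the current batch of level $l$, defined as in Lemma 2 with $(u,v)=(a_{l+1}^k,a_l^k)$. Whenever a level is renewed, all lower levels are renewed as well. Hence at step $k$,

$$G_l=\nabla F(a_l^k)+\sum_{j=l}^{J-1}\xi_j^k.$$

Since $\beta J=1$,

$$V=2\nabla F(a_0^k)-\beta\sum_{l=1}^J\nabla F(a_l^k)+\sum_{l=0}^{J-1}c_l\xi_l^k,\qquad c_l=1+\beta(J-l)\le2.$$

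Define

$$r_0=\lambda_0h-2F,\qquad r_l=\lambda_lh+\beta F\quad(1\le l\le J).$$

These functions are convex because $\lambda_0\ge2L$. The gradient at $w_k$ of the function minimized in step $k$ equals

$$\nabla F(w_k)+\sum_{l=0}^J\big(\nabla r_l(w_k)-\nabla r_l(a_l^k)\big)+\sum_{l=0}^{J-1}c_l\xi_l^k,$$

because the total coefficient of $\nabla F(w_k)$ in this expression is $1-2+\beta J=0$. By optimality, its inner product with $w_k-w_*$ is nonpositive. Using (4), we obtain

$$\Delta(w_k)+\sum_{l=0}^JD_{r_l}(w_k,a_l^k)\le\sum_{l=0}^J\big[D_{r_l}(w_*,a_l^k)-D_{r_l}(w_*,w_k)\big]-\sum_{l=0}^{J-1}c_l\langle\xi_l^k,w_k-w_*\rangle.\tag{A.7}$$

**The errors are absorbed.** Condition on everything that precedes the draw of the batch defining $\xi_l^k$. Both of its reference points are then fixed, and $\xi_l^k$ has mean zero. Lemma 2 with $Y=w_k$, $b=2^l$ and $\delta=1/(8J)$ gives

$$c_l\big|\mathbb E\langle\xi_l^k,w_k-w_*\rangle\big|\le\sum_{j\in\{l,l+1\}}\mathbb E\Big[\frac{\lambda_l}3D_h(w_k,a_j^k)+\frac\beta2D_F(w_k,a_j^k)\Big].$$

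Sum over $l$ and collect the terms of each level $j$.

- For $j\ge1$, the coefficient of $D_h$ is at most $(\lambda_j+\lambda_{j-1})/3=\lambda_j$, and that of $D_F$ is at most $\beta$. The contribution is at most $D_{r_j}$.
- For $j=0$, the contribution is $\frac{\lambda_0}3D_h+\frac\beta2D_F$. This is at most $D_{r_0}$, since $2\lambda_0/3\ge(2+\beta/2)L$.

Taking expectations in (A.7) therefore yields

$$\mathbb E\Delta(w_k)\le\sum_{l=0}^J\mathbb E\big[D_{r_l}(w_*,a_l^k)-D_{r_l}(w_*,w_k)\big].\tag{A.8}$$

**The remaining terms telescope.** Fix $l$ and split $[m]$ into consecutive blocks of length $2^l$. On the first block, $a_l^k=w_0$. On each later block, $a_l^k$ is a uniformly chosen iterate of the preceding block. So the sum of $\mathbb ED_{r_l}(w_*,a_l^k)$ over a later block equals the sum of $\mathbb ED_{r_l}(w_*,w_k)$ over its predecessor.

Summing (A.8) over $k$ and dropping nonpositive terms gives

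$$\frac1m\sum_{k=1}^m\mathbb E\Delta(w_k)\le\frac1m\sum_{l=0}^J2^lD_{r_l}(w_*,w_0)\le\frac{48L\Gamma J(J+1)}mD_h(w_*,w_0)+\frac2JD_F(w_*,w_0).$$

By the choice of $J$, the first coefficient is at most $\mu/4$, and $J\ge8$. By (3), the right side is at most $\Delta(w_0)/2$. The left side is $\mathbb E\Delta(\widetilde w_s)$, and induction on $s$ finishes the proof. □

## Appendix B. Proofs for Ray-M

### B.1. Proof of Lemma 3

By (A.1),

$$R_a(y)\le D_h(y,a)\sum_{j\ge1}\min\{1,\chi2^{-j}\}\le(2+\log_2\chi)D_h(y,a).$$

Next apply Lemma 1 with $t=2^{-j}$ and $s=t/2$. Since $(z-a)-\frac12(y-a)=z-w$,

$$\big\langle\nabla f_i(y_{[2^{-j-1}]})-\nabla f_i(y_{[2^{-j}]}),\,z-w\big\rangle\le L\,2^jD_h(z_{[2^{-j}]},y_{[2^{-j}]}).$$

Sum over $j\ge1$. The left side telescopes to $\langle\nabla f_i(a)-\nabla f_i(w),z-w\rangle$. By (A.2), the right side sums to $LD_{R_a}(z,y)$. □

### B.2. Proof of Theorem 2

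Condition on the snapshot $a$. By (A.2), $R_a$ is strongly convex, so all steps are well defined. Put $p_k=\nabla f_{i_k}(w_k)-\nabla f_{i_k}(a)$ and

$$\Phi_k(y)=\Big\langle\frac k2g+\sum_{j\le k}p_j,\,y-a\Big\rangle+L\psi_a(y).$$

The point $y_k$ minimizes $\Phi_{k-1}+\frac12\langle g,\cdot-a\rangle$ over $W$. This function is $LR_a$ plus a convex function, so at any $z\in W$ it exceeds its minimum by at least $LD_{R_a}(z,y_k)$. Hence

$$\begin{aligned}\Phi_k(z)&\ge\Phi_{k-1}(y_k)+\langle g,w_k-a\rangle+LD_{R_a}(z,y_k)+\langle p_k,z-a\rangle\\&\ge\min_W\Phi_{k-1}+\langle g+p_k,w_k-a\rangle,\end{aligned}$$

where the second inequality is (8).

Since $\Phi_0\ge0$, induction gives $\Phi_m(w_*)\ge\sum_{k=1}^m\langle g+p_k,w_k-a\rangle$. Rearranging,

$$\sum_{k=1}^m\langle g+p_k,w_k-w_*\rangle\le\frac m2\langle g,a-w_*\rangle+L\psi_a(w_*).$$

The index $i_k$ is independent of $w_k$, so the $k$th term on the left has expectation $\mathbb E\Delta(w_k)$. By (7) and (3), $L\psi_a(w_*)\le\Lambda\kappa\Delta(a)$. Therefore

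$$\mathbb E\Delta(\widetilde w_s)\le\Big(\frac12+\frac{\Lambda\kappa}m\Big)\Delta(a)\le\frac34\Delta(a).$$

Each outer loop costs $n+2m$ component gradients, which gives the complexity. □

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 3

**The instance.** Let $\mu=\varepsilon/(4d\ln(5/\varepsilon))$, so that $\mu d\le\varepsilon/4$. In case (a), let $x_1,\dots,x_n$ be the given vectors. In case (b), draw $n=\lceil6/\mu\rceil$ samples. Set

$$\ell_i(w)=-\ln\langle x_i,w\rangle,\qquad h(w)=-\sum_j\ln w_j,\qquad f_i(w)=\ell_i(w)+\sum_jw_j+\mu h(w).$$

Jensen's inequality with the weights $x_{ij}w_j/\langle x_i,w\rangle$ gives $\langle x_i,v\rangle^2/\langle x_i,w\rangle^2\le\sum_j(v_j/w_j)^2$. Thus $\nabla^2\ell_i\preceq\nabla^2h$, and Assumptions 1 and 2 hold with $L=1+\mu$.

For positive $u\in\Sigma$ and $t>0$,

$$F(tu)=\frac1n\sum_i\ell_i(u)+\mu h(u)+t-(1+\mu d)\ln t.$$

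So $F$ has a minimizer $w_*$ in the open orthant, with $\|w_*\|_1=1+\mu d\le2$. The normalized point $\bar w_*=w_*/\|w_*\|_1$ minimizes $\frac1n\sum_i\ell_i+\mu h$ over $\Sigma$. The equation $\nabla F(w_*)=0$ gives $w_{*,j}\ge\mu$ for all $j$.

We may therefore take $W=[\mu,2]^d$, on which $\sigma=1/4$. Start at $\widetilde w_0=(1/d,\dots,1/d)$. Every coordinate of $\nabla F(\widetilde w_0)$ is at least $-d$, and $\langle\nabla F(\widetilde w_0),\widetilde w_0\rangle=-\mu d$. Hence $\Delta(\widetilde w_0)\le2d$.

**The kernel (10) satisfies (7).** All kernels involved are separable, so consider one coordinate. Let $u_j=a+2^{-j}(y-a)$. Since $u_{j-1}\le2u_j$,

$$R_a''(y)=\sum_{j\ge1}\frac{2^{-j}}{u_j^2}\le2\sum_{j\ge1}\frac{2^{-j}}{u_ju_{j-1}}=2\int_0^1\frac{dt}{(a+t(y-a))^2}=\frac2{ay}=\psi_a''(y).$$

Next, with $r=y/a$,

$$r\ln r-r+1\le(1+\max\{0,\ln r\})(r-1-\ln r).$$

For $r\le1$, this follows by comparing second derivatives. For $r=e^t\ge1$, it reduces to $e^t\ge1+t+t^2/2$. Thus (7) holds with $\Lambda=2(1+\ln(2/\mu))$.

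**Optimization error.** Run $O(\log(2d/\varepsilon))$ outer loops, so that the output $w$ has $\mathbb E\Delta(w)\le\mu^3\varepsilon^2/512$. Return $\bar w=w/\|w\|_1$. Then

$$\mathcal L(\bar w)-\mathcal L(\bar w_*)\le\max_j\ln\frac{\bar w_{*,j}}{\bar w_j}\le2\max_j\Big|\ln\frac{w_{*,j}}{w_j}\Big|\le\frac2\mu\|w-w_*\|.$$

Since $\Delta(w)\ge\frac\mu8\|w-w_*\|^2$, the expectation of this error is at most $\varepsilon/4$. Each loop costs $O((n+\Lambda/\mu)d)$ operations, which gives the stated costs. It remains to show $\mathbb E\mathcal L(\bar w_*)\le\min_\Sigma\mathcal L+3\varepsilon/4$.

Let $u_*$ minimize $\mathcal L$, and put $u=(1-\varepsilon/5)u_*+(\varepsilon/5)\widetilde w_0$. Since $\widetilde w_0$ minimizes $h$ on $\Sigma$,

$$\mathcal L(u)+\mu\big(h(u)-\min_\Sigma h\big)\le\mathcal L(u_*)-\ln(1-\varepsilon/5)+\mu d\ln(5/\varepsilon)\le\mathcal L(u_*)+\frac\varepsilon2.\tag{C.1}$$

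In case (a), the left side is at least $\mathcal L(\bar w_*)$, which proves the claim.

**Sampling error in case (b).** We use a leave-one-out argument in the manner of Koren and Levy (2015). Add an independent sample $x_{n+1}$, and put

$$\gamma=n\mu\ge6,\qquad P=\sum_{i\le n+1}\ell_i+\gamma h,\qquad P_i=P-\ell_i.$$

Let $z$ and $z^i$ minimize $P$ and $P_i$ over $\Sigma$. Both have positive coordinates, and $z^{n+1}=\bar w_*$. Fix $i$ and let $v=z^i-z$. The two optimality conditions give

$$\rho_i:=1-\frac{\langle x_i,z^i\rangle}{\langle x_i,z\rangle}=\langle\nabla P_i(z^i)-\nabla P_i(z),v\rangle=\sum_{k\ne i}\frac{\langle x_k,v\rangle^2}{\langle x_k,z\rangle\langle x_k,z^i\rangle}+\gamma\sum_j\frac{v_j^2}{z_jz_j^i}.$$

Since $\rho_i\le1$ and $\gamma\ge2$, each ratio $z_j^i/z_j$ lies in $[1/2,2]$. Hence $0\le\rho_i\le1/2$ and $\rho_i\ge\frac12v^\top\nabla^2P_i(z)v$.

Let $A=\nabla^2P(z)$. Because $\nabla^2\ell_i\preceq\nabla^2h$, we have $A\preceq\frac32\nabla^2P_i(z)$, and so $v^\top Av\le3\rho_i$. Put $\pi_i=\nabla\ell_i(z)^\top A^{-1}\nabla\ell_i(z)$. Since $\rho_i=\langle\nabla\ell_i(z),v\rangle$, the Cauchy–Schwarz inequality gives $\rho_i^2\le3\pi_i\rho_i$. Also $\sum_i\pi_i\le d$, because $\nabla^2\ell_i=\nabla\ell_i\nabla\ell_i^\top$. Therefore

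$$\sum_i\big[\ell_i(z^i)-\ell_i(z)\big]=-\sum_i\ln(1-\rho_i)\le2\sum_i\rho_i\le6d.$$

By symmetry, $\mathbb E\ell_i(z^i)=\mathbb E\mathcal L(\bar w_*)$ for every $i$. Using $P(z)\le P(u)$ and (C.1),

$$\mathbb E\mathcal L(\bar w_*)\le\mathcal L(u)+\mu\big(h(u)-\min_\Sigma h\big)+\frac{6d}{n+1}\le\mathcal L(u_*)+\frac{3\varepsilon}4.\qquad\square$$

### C.2. Proof of Theorem 4

It suffices to prove the two terms separately.

**The term $n$.** Let $W=\mathbb R$, $h=w^2/2$ and $\widetilde w_0=0$. Let every $f_i$ equal $h$, except for one uniformly chosen component, which equals $h\pm nw$ with a random sign. Then $\Delta(0)=1$ and $F(w_*)=-1/2$.

A method making at most $n/2$ queries misses this component with probability at least $1/2$. On that event its output is independent of the sign, so its conditional expected error is at least $1/2$. Its overall expected error is at least $1/4$. This also proves the theorem for bounded $\kappa$.

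**The term $\kappa/\log(2\kappa)$.** We smooth the maximum function of Nemirovski and Yudin (1983) relative to the entropy. For an integer $T\ge2$, let $d=32T^4$ and

$$W=\{w\in\Sigma:\ w_j\ge1/(2d)\text{ for all }j\},\qquad h(w)=\sum_jw_j\ln(dw_j).$$

On $W$ we have $0\le h\le\ln d$, and we may take $\chi=2d$. Let $\widetilde w_0$ be the uniform vector.

Split $[d]$ into $T$ blocks of size $32T^3$. Choose $j_t$ uniformly from block $t$, independently for $t\in[T]$. Put $\delta=1/(4T^2)$ and $c_t=(2T-t)\delta$. For $x>0$, define

$$\zeta(x,\alpha)=\max_{0\le p\le1}\{p\alpha-x(p+p^2/2)\}=\begin{cases}0,&\alpha\le x,\\(\alpha-x)^2/(2x),&x\le\alpha\le2x,\\\alpha-3x/2,&\alpha\ge2x.\end{cases}$$

Finally, let

$$g_t(w)=\min_{\nu\ge0}\Big\{\nu+\sum_{s\le t}\zeta(w_{j_s},c_s-\nu)\Big\}.$$

*Assumptions.* The function $\zeta$ is jointly convex and nonnegative. Hence $g_t$ is convex and nonnegative, and it is nonincreasing in each coordinate.

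In the variable $x$, $\zeta$ is continuously differentiable with piecewise second derivative at most $4/x$. Thus $4h-g_t$ is a maximum of convex functions and is convex on the open orthant. Two convex functions with a differentiable sum are differentiable, so $g_t$ is continuously differentiable.

Let all components equal $F=g_T+\mu h$, where $\mu=1/(32T\ln d)$. Assumptions 1–3 hold with

$$L/\mu=1+128T\ln d,\qquad\chi=64T^4\le(L/\mu)^4.$$

*Locality.* Suppose $t<T$ and $w_{j_t}<\delta/2$. For $\nu\le c_{t+1}$, we have $c_t-\nu\ge\delta>2w_{j_t}$. On this range $\nu+\zeta(w_{j_t},c_t-\nu)$ is constant in $\nu$, and all other terms are nonincreasing in $\nu$. The minima defining $g_t$ and $g_T$ can therefore be restricted to $\nu\ge c_{t+1}$, where the terms with $s>t$ vanish. Hence

$$g_T=g_t\quad\text{on the open set }\{w>0:\ w_{j_t}<\delta/2\}.\tag{C.2}$$

*The method does not find $j_T$.* Consider a method that makes $T-1$ queries $v^1,\dots,v^{T-1}$ and outputs $v^T$. In an auxiliary run with the same internal randomness, answer the $t$th query using $g_t+\mu h$. In this run, $v^t$ is independent of $j_t$.

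At most $8T^2$ coordinates of $v^t$ reach $\delta/2$, so $\Pr(v^t_{j_t}\ge\delta/2)\le1/(4T)$. With probability at least $3/4$, none of these $T$ events occurs. By (C.2), the auxiliary and actual runs then coincide. Using $\zeta(x,\alpha)\ge\alpha-3x/2$, we get on this event

$$F(v^T)\ge c_T-\frac{3\delta}4\ge\frac5{32T}.$$

Let $u\in W$ be the average of $\widetilde w_0$ and the uniform distribution on $\{j_1,\dots,j_T\}$. Then $u_{j_t}\ge1/(2T)\ge c_t$ for all $t$. Thus $g_T(u)=0$ and $F(w_*)\le\mu\ln d=1/(32T)$. The expected error is therefore at least $\frac34\cdot\frac1{8T}=\frac3{32T}$, and the same bound holds for some fixed choice of $j_1,\dots,j_T$.

*The initial gap.* By (C.2), $g_T(w)=c_1-\frac32w_{j_1}$ near $\widetilde w_0$. Hence $\widetilde w_0$ is not optimal, and $\Delta(\widetilde w_0)=\frac32(w_{*,j_1}-1/d)$.

If $w_{*,j_1}>c_1$, the term with $s=1$ would vanish near $w_*$. Moving a little mass from $j_1$ to a smallest coordinate would then decrease $h$ without increasing $g_T$, which is impossible. Thus $0<\Delta(\widetilde w_0)\le\frac32c_1\le\frac3{4T}$, and the expected error is at least $\Delta(\widetilde w_0)/8$.

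For large $\kappa$, choose the largest $T$ with $1+128T\ln(32T^4)\le\kappa$. Then $T=\Omega(\kappa/\log(2\kappa))$. □

## References

Aguirre, J. M., & Ostrovskii, D. M. (2026). Entropy-smooth convex optimization cannot be accelerated. Preprint.

Allen-Zhu, Z. (2017). Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, *18*.

Asi, H., Feldman, V., Koren, T., & Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*.

Bauschke, H. H., Bolte, J., & Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, *42*.

Birnbaum, B., Devanur, N. R., & Xiao, L. (2011). Distributed algorithms via gradient descent for Fisher markets. In *ACM Conference on Electronic Commerce*.

Cover, T. M. (1984). An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*, *30*.

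Dragomir, R.-A., Even, M., & Hendrikx, H. (2021). Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. In *ICML*.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., & Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, *194*.

Frangella, Z., Rathore, P., Zhao, S., & Udell, M. (2023). PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014.

Hanzely, F., & Richtárik, P. (2021). Fastest rates for stochastic mirror descent methods. *Computational Optimization and Applications*, *79*.

Johnson, R., & Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

Kakade, S. M., Sridharan, K., & Tewari, A. (2008). On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*.

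Koren, T., & Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. In *NIPS*.

Latafat, P., Themelis, A., Ahookhosh, M., & Patrinos, P. (2022). Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. *SIAM Journal on Optimization*, *32*.

Lu, H., Freund, R. M., & Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, *28*.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Mathematical Programming*, *120*.

Nguyen, L. M., Liu, J., Scheinberg, K., & Takáč, M. (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*.

Shang, F., Jiao, L., Zhou, K., Cheng, J., Ren, Y., & Jin, Y. (2018). ASVRG: Accelerated proximal SVRG. In *ACML*.

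Tsai, C.-E., Cheng, H.-C., & Li, Y.-H. (2024). Fast minimization of expected logarithmic loss via stochastic dual averaging. In *AISTATS*.

Wang, J., & Zhang, T. (2017). Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations. arXiv:1706.07001.

Yang, Z. (2024). SARAH-M: A fast stochastic recursive gradient descent algorithm via momentum. *Expert Systems With Applications*, *238*, 122295.

Zhang, J. (2024). Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction. Preprint.

Zhao, R. (2023). Convergence rate analysis of the multiplicative gradient method for PET-type problems. *Operations Research Letters*, *51*.

Zhou, D., Xu, P., & Gu, Q. (2020). Stochastic nested variance reduction for nonconvex optimization. *Journal of Machine Learning Research*, *21*.

Zhou, K., Shang, F., & Cheng, J. (2018). A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*.
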